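# Fairness Metrics Without a Warm Start: The Landscape of the Bradley–Terry Triplet Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity metric for individual fairness can be learned by running gradient descent on the Bradley–Terry loss of an expert's triplet comparisons. This loss is nonconvex. The guarantee of Olson, Zhang, Deng, and Sur requires a spectral initialization, the true rank, and an expert who follows the model. We ask what gradient descent finds without them. For Gaussian features, every second-order critical point of the population loss is a global minimizer, at every rank and however the expert answers. For arbitrary log-concave features, every second-order critical point at search rank $r\,\mathrm{polylog}(r)$ is at least as good as the best metric of rank $r$. Neither statement depends on the dimension, the signal strength, or a condition number. For Gaussian features and a Bradley–Terry expert, no critical point overestimates any distance, so choosing too small a rank cannot weaken the fairness constraint. We derive finite-sample guarantees from a random start. We also show that the assumptions of Olson et al. alone permit spurious local minima at every rank below the dimension.

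## 1 Introduction

Individual fairness (Dwork et al., 2012) requires a decision rule to be Lipschitz with respect to a task-specific metric on people. The metric is rarely given, so it must be elicited. Olson et al. (2026) model it as a low-rank Mahalanobis distance with matrix $K_\star$, and ask an expert which of two individuals is closer to a third. They write the unknown matrix as $AA^\top$ and minimize the Bradley–Terry loss over $A$ by gradient descent. Their analysis covers a shrinking neighborhood of the truth, which they reach with a separate spectral algorithm.

We study the same loss outside that neighborhood. In practice the rank is a guess, and a human expert need not follow any parametric model. There may then be no true factor to start near. Failures of optimization also matter more here than in a prediction problem, because the output becomes the standard by which later decisions are judged. A bad local minimum could declare two similar people to be far apart, and so permit treating them differently.

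Our question is therefore: *at which metrics can gradient descent stop, and is it safe to enforce them?*

General results on low-rank optimization do not answer this. They require the loss to be well conditioned as a function of $K=AA^\top$, and the triplet loss becomes arbitrarily ill conditioned as the expert becomes more reliable. We show that this ill conditioning is harmless for a broad class of feature distributions.

**Summary of Main Contributions.** Let $q$, the *search rank*, be the number of columns of $A$.

1. Theorem 1 shows that every second-order critical point of the population loss is at least as good as every metric of rank $r$. For elliptical features, $q=r$ suffices. For log-concave features, $q=r\,\mathrm{polylog}(r)$ suffices, and $q=O(r)$ suffices under a fourth-moment bound. The responses are arbitrary. The log-concave case is our main technical result.
2. Theorem 2 shows that, for Gaussian features and Bradley–Terry responses, every critical point at every search rank is a submetric of the true metric.
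3. Theorem 3 gives finite-sample versions. With $n$ individuals and $p$ features, gradient descent from a random start attains error $O_P(p\,n^{-3/2})$ when $p^2\log^5 n=o(n)$. The bound of Olson et al. is $O(1/n)$ from a warm start, and their gradient descent analysis allows $p^4=o(n)$.
4. Theorem 4 gives two limits. For features uniform on a cube, the guarantee of Theorem 1 fails when $q<25r/16$. Under the distributional assumptions of Olson et al., a rank-one truth can have spurious local minima at every $q<p$.

Section 2 reviews earlier work, and Sections 3 and 4 give the model and the algorithm. Section 5 states the results and Section 6 discusses them. All proofs are in the appendices.

## 2 Related Work

**Individual Fairness and Metric Learning.** Our model and loss are those of Olson et al. (2026). Jain et al. (2017) analyze the empirical risk minimizer for low-dimensional metrics learned from triplets, but not the critical points of the factorized loss. Ilvento (2020) introduced submetrics, which never overestimate a distance, as safe substitutes for a fairness metric. Theorem 2 can be viewed as a matrix analogue of the attenuation caused by omitted covariates in logistic regression (Neuhaus and Jewell, 1993).

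**Nonconvex Optimization.** Spurious local minima have been excluded under restricted isometry or restricted conditioning by Bhojanapalli et al. (2016), Ge et al. (2017), Ha et al. (2020), and Luo and García Trillos (2022), among others. The closest general result is due to Zhang (2022). It requires $q>\frac14(\chi-1)^2r$, where $\chi$ is the condition number of the loss, and the threshold is sharp over that class of losses. Axiotis and Sviridenko (2021) compare local search with the best matrix of lower rank, also at a price that depends on $\chi$. McRae (2025) and Criscitiello et al. (2025) go beyond restricted isometry for the squared losses of phase retrieval and distance geometry. See also Hu (2026) on global optimality of low-rank metric updates. We know of no earlier global guarantee for the triplet loss that is uniform in the signal strength.

**Techniques.** Lemma 1 is a standard use of the second-order conditions (Journée et al., 2010; Ha et al., 2020). The elliptical case rests on the calculus of spectral functions (Lewis, 1996). It follows the pattern known for principal components (Baldi and Hornik, 1989; Tipping and Bishop, 1999), and we claim no novelty for that mechanism. Reduction to a planar log-concave marginal is common in halfspace learning (e.g., Diakonikolas et al., 2020). The triplet score is quadratic in the features and is not log-concave, so that reduction alone is not enough. The new estimates are the matching bounds in Lemmas 3 and 4.

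## 3 Problem Set-Up

Individuals $x_1,\dots,x_n\in\mathbb R^p$ are drawn independently from a distribution $\mathcal D$ with covariance $\Sigma\succ0$ and finite fourth moments. A matrix $K\succeq0$ defines the distance $d_K(x,x')=\sqrt{(x-x')^\top K(x-x')}$. Let $\mathcal K_r$ be the set of such matrices of rank at most $r$. For a triplet $t=(i,j,k)$ and a symmetric matrix $K$, put
$$M_t=(x_i-x_j)(x_i-x_j)^\top-(x_i-x_k)(x_i-x_k)^\top,\qquad z_K=\langle M_t,K\rangle .$$

Let $\overline S$ be the set of ordered triplets of distinct indices. Each enters the query set $S$ independently with a fixed probability $s>0$ and receives a response $y_t\in\{-1,1\}$. In the *Bradley–Terry model*, the responses are independent given the features, and for some $K_\star\succeq0$,
$$\Pr[y_t=y]=\frac1{1+\exp(-y\,z_{K_\star})}.\tag{1}$$
By *arbitrary responses* we mean that $y_t$ may have any conditional law given $(x_i,x_j,x_k)$.

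The empirical and population losses are
$$\widehat F(K)=\frac1{s|\overline S|}\sum_{t\in S}\log(1+e^{-y_tz_K}),\qquad F(K)=\mathbb E\log(1+e^{-y_tz_K}).$$
For $A\in\mathbb R^{p\times q}$, let $\widehat L(A)=\widehat F(AA^\top)$ and $L(A)=F(AA^\top)$. A *second-order critical point* has zero gradient and positive semidefinite Hessian. Every local minimizer is one.

**Whitening.** Replacing $x$ by $\Sigma^{-1/2}(x-\mathbb Ex)$ and $A$ by $\Sigma^{1/2}A$ leaves both losses unchanged. All proofs therefore take $\mathcal D$ *isotropic*, with mean zero and identity covariance. We write $\|K\|_\Sigma=\|\Sigma^{1/2}K\Sigma^{1/2}\|_F$. We call $\mathcal D$ *elliptical* if its whitened version is orthogonally invariant. For whitened $x$, define
$$\kappa_q=\max\Big\{1,\ \sup\big\{\operatorname{Var}(x^\top Hx):H=H^\top,\ \operatorname{rank}H\le q,\ \|H\|_F=1\big\}\Big\}.$$
This is bounded by an absolute constant for affine images of vectors with independent log-concave coordinates. It is also bounded when the whitened features satisfy the fourth-moment condition of Olson et al.

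**Three identities.** Let $\psi(z)=\log(2\cosh(z/2))$. Then $\psi''$ is positive, even, decreasing in $|z|$, at most $1/4$, and has integral one. Since $\log(1+e^{-yz})=\psi(z)-yz/2$,
$$F(K)=\Phi(K)-\tfrac12\langle\mathbb E[y_tM_t],K\rangle,\qquad \Phi(K):=\mathbb E\,\psi(z_K).\tag{2}$$
With $u=x_k-x_j$ and $\bar x=(x_j+x_k)/2$,
$$z_K=2(Ku)^\top(x_i-\bar x).\tag{3}$$
For isotropic features, it follows that
$$Q(H):=\tfrac12\mathbb E z_H^2=4\|H\|_F^2+\operatorname{Var}(x^\top Hx).\tag{4}$$
Thus $\Phi$ is $C^2$, and its Hessian form $\nabla^2\Phi(K)[H]=\mathbb E[\psi''(z_K)z_H^2]$ is positive definite. Under (1), $\nabla F(K)=\nabla\Phi(K)-\nabla\Phi(K_\star)$, so $K_\star$ is the unique minimizer of $F$.

The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 Algorithm

We analyze the algorithm of Olson et al. with its initialization step removed and its rank left free.

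**Algorithm 1** (inputs: the data, a search rank $q$, and a step size $\eta$).

1. Draw $A_0\in\mathbb R^{p\times q}$ from any density with bounded support.
2. Iterate $A_{h+1}=A_h-\eta\nabla\widehat L(A_h)$.
3. Return $\widehat K=\lim_h A_hA_h^\top$.

With a small step size, gradient descent almost surely avoids strict saddles. The task is therefore to understand all second-order critical points.

## 5 Theoretical Results

Our central result concerns the population loss.

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that the following holds. Let the responses be arbitrary, let $r\ge1$, and suppose that either*

*(a) $\mathcal D$ is elliptical and $q\ge r$, or*

*(b) $\mathcal D$ is log-concave and $q\ge C_0\kappa_q^{18}\,r$.*

*Then every second-order critical point $A\in\mathbb R^{p\times q}$ of $L$ satisfies*
$$F(AA^\top)\le\inf_{K'\in\mathcal K_r}F(K').$$
*In particular, under (1) with $K_\star\in\mathcal K_r$, we have $AA^\top=K_\star$. Condition (b) holds for every log-concave $\mathcal D$ once $q\ge C_1r\log^{18}(2r)$.*

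To see why conditioning arguments do not give this, take standard Gaussian features and $K_\star=\lambda e_1e_1^\top$. Put $z=z_{K_\star}$, which has an even unimodal density. The curvature at $K_\star$ in direction $e_2e_2^\top$ is $12\,\mathbb E\psi''(z)$. In direction $e_1e_1^\top$ it is $\lambda^{-2}\mathbb E[z^2\psi''(z)]\le C\lambda^{-2}\mathbb E\psi''(z)$. So the condition number is at least of order $\lambda^2$ even at the truth, and the general bound in Section 2 would ask for $q$ of order $\lambda^4$. Theorem 1 needs $q=1$.

The proof compares two quantities, neither of which involves the responses. One is the curvature cost of turning the weakest direction of $AA^\top$ toward a direction that it ignores. The other is the gap between $\Phi$ and its tangent plane at a competitor $K'$. In the log-concave case, we bound both by multiples of one explicit scale factor $\Lambda(AA^\top)$, which cancels.

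The next result covers ranks that are too small, as well as saddle points.

**Theorem 2.** *Let $\mathcal D$ be Gaussian and let (1) hold, with $K_\star$ of any rank. For every $q$, every critical point $A$ of $L$ satisfies $AA^\top\preceq K_\star$.*

Hence $d_{AA^\top}\le d_{K_\star}$ on all pairs. Any decision rule that is $l$-Lipschitz for the learned metric is also $l$-Lipschitz for the true one.

We now pass to finite samples.

**Theorem 3.** *Let $n\to\infty$, and allow $p,q,r,\mathcal D,K_\star$ to depend on $n$. Suppose that (1) holds, $\mathcal D$ is log-concave, $\kappa_p$ and $\|K_\star\|_\Sigma$ stay bounded, and $p^2\log^5n=o(n)$.*

*(a) Suppose that $K_\star\in\mathcal K_r$ and that either condition of Theorem 1 holds. Then, uniformly over the second-order critical points $A$ of $\widehat L$,*
$$\|AA^\top-K_\star\|_\Sigma=O_P(p\,n^{-3/2}).$$
*With probability tending to one, there is an $\eta_0>0$, depending on the data and the initial density, such that for each $0<\eta<\eta_0$ Algorithm 1 converges almost surely to such a point.*

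*(b) Suppose that $\mathcal D$ is Gaussian, with $q$ and the rank of $K_\star$ unrestricted. Then, uniformly over all critical points of $\widehat L$, we have $AA^\top\preceq K_\star+o_P(1)\,\Sigma^{-1}$.*

Finally, neither the extra rank in Theorem 1(b) nor the assumption on the shape of $\mathcal D$ can be dropped.

**Theorem 4.** *The following hold in the Bradley–Terry model.*

*(a) Let $r\le q<25r/16$, and let $\mathcal D$ be uniform on a cube in dimension $q+r$. For some $K_\star\succ0$, the loss $L$ has a local minimizer with $F(AA^\top)>\inf_{\mathcal K_r}F$.*

*(b) For every $p\ge2$ there is a finitely supported $\mathcal D$, satisfying Assumption 1 of Olson et al., with the following property. For each $\epsilon>0$ there is a rank-one $K_\star$ such that, at every search rank $1\le q<p$, the loss $L$ has a local minimizer with $K=AA^\top\neq0$ and $\langle K,K_\star\rangle\le\epsilon\|K\|_F\|K_\star\|_F$.*

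In part (b), the spurious metric consists almost entirely of features that the true metric ignores. Under the assumptions of Olson et al., therefore, the starting point does matter.

## 6 Discussion

For log-concave features, a modest increase in rank can replace the warm start. At the population level this holds whatever the expert's reliability or response model. For Gaussian features no increase is needed, and a rank that is too small errs toward a stricter fairness constraint.

Our results have several limits. The constants and the exponent in Theorem 1(b) are not optimized; any dimension-free bound on $\kappa_q$ removes the logarithm. Unlike Theorem 1, Theorem 3 has constants that depend on the signal strength, and it gives no iteration count. Discrete features are not covered by our positive results. Finally, the truth in Theorem 4(a) has rank larger than $r$. We do not know whether $q=r$ suffices for log-concave features when the model is correct and $K_\star\in\mathcal K_r$.

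## A Organization of the Appendices

Appendix B lists the published facts that we use and proves the four theorems. The key lemmas are proved in Appendix C, and the technical estimates behind them in Appendix D.

## B Proofs of Main Theorems

### B.1 Notation and Cited Facts

Let $K\succeq0$ have rank $q<p$. Fix orthonormal eigenvectors $e_1,\dots,e_q$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_q>0$, and let $P$ be the orthogonal projector onto $\ker K$. For a convex $C^2$ function $f$ on symmetric matrices, define
$$D_f(K',K)=f(K')-f(K)-\langle\nabla f(K),K'-K\rangle,$$
$$\gamma_f(K)=\tfrac12\max_{w\in\ker K,\ \|w\|=1}\nabla^2f(K)[e_qw^\top+we_q^\top].$$
Neither changes when a linear function is added to $f$. The inequality that drives the proofs is
$$D_f(K',K)\ \ge\ \lambda_q\,\gamma_f(K)\operatorname{Tr}(PK').\tag{$\star$}$$

We use the following facts.

**(F1)** Products and orthogonal projections of isotropic log-concave laws are isotropic and log-concave. In dimension at most six, the density of such a law is at least $c$ on the ball of radius $1/9$ about the origin (Lovász and Vempala, 2007, Theorem 5.14). It is at most $Ce^{-c\|\zeta\|}$ at every point $\zeta$ (Kim and Samworth, 2016).

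**(F2)** If $x\in\mathbb R^d$ is isotropic and log-concave, then $\operatorname{Var}g(x)\le C\log(2d)\,\mathbb E\|\nabla g(x)\|^2$ for smooth $g$ (Klartag, 2023).

**(F3)** For such $x$, every quadratic polynomial $g$ satisfies $\mathbb Eg^4\le C(\mathbb Eg^2)^2$ (Carbery and Wright, 2001). Also $(\mathbb E\|x\|^h)^{1/h}\le Ch\sqrt d$ for $h\ge1$ (Borell, 1974).

**(F4)** For $\ell$-Lipschitz $f_i:\mathbb R^2\to\mathbb R$, independent uniform signs, and any set of sequences $v=(v_i)$ in $\mathbb R^2$,
$$\mathbb E\sup_v\sum_i\epsilon_if_i(v_i)\le\sqrt2\,\ell\,\mathbb E\sup_v\sum_{i,a}\epsilon_{ia}v_{ia}$$
(Maurer, 2016).

**(F5)** Let $Y_1,\dots,Y_N$ be i.i.d. vectors with $\Gamma=\mathbb EY_1Y_1^\top$, and let $\delta=N^{-1}\log N\cdot\mathbb E\max_i\|Y_i\|^2$. Then $\mathbb E\|N^{-1}\sum_iY_iY_i^\top-\Gamma\|\le C(\sqrt{\|\Gamma\|\delta}+\delta)$. This is Rudelson's inequality (Vershynin, 2012, Theorem 5.48).

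**(F6)** Consider gradient descent with step $\eta<1/\ell$ on a $C^2$ function with $\ell$-Lipschitz gradient. The initial points from which it converges to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). If the iterates stay in a compact set near which the function is analytic, they converge to a critical point (Absil et al., 2005).

### B.2 Proof of Theorem 1

Let $K=AA^\top$ and $K'\in\mathcal K_r$. By Lemma 1 and (2), it suffices to prove $(\star)$ for $f=\Phi$ whenever $K$ has rank $q<p$.

In case (a), $\Phi(OKO^\top)=\Phi(K)$ for every orthogonal $O$, so Lemma 2 gives $(\star)$.

In case (b), Lemmas 3 and 4 give
$$D_\Phi(K',K)\ge c\,\kappa_q^{-9}\sqrt{\frac{q-r-1}{r}}\;\lambda_q\gamma_\Phi(K)\operatorname{Tr}(PK').$$
This implies $(\star)$ when $C_0$ is large enough.

For the last assertion, apply (F2) to $x^\top Hx$ on the range of $H$. This gives $\kappa_q\le C\log(2q)$. If $q=\theta r\log^{18}(2r)$ with $\theta\ge1$, then $\log(2q)\le C\log(e\theta)\log(2r)$. Condition (b) thus holds once $\theta\ge C\log^{18}(e\theta)$, which is true for all $\theta$ above an absolute constant. ∎

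### B.3 Proof of Theorem 2

At a critical point, $(\nabla\Phi(K)-\nabla\Phi(K_\star))K=0$ for $K=AA^\top$. Apply Lemma 5 with $B=K_\star$. ∎

### B.4 Proof of Theorem 3

Take $R,\mu,\varepsilon$ from Lemma 8. We work on the event that part (ii) of that lemma holds and $\varepsilon\le\mu/6$. Its probability tends to one. Write $K=AA^\top$ and $\Delta=K-K_\star$.

**Part (a).** We claim that every second-order critical point satisfies
$$\widehat F(K)-\widehat F(K_\star)\le\varepsilon\|\Delta\|_F^2.\tag{5}$$
By Lemma 1, only the case $\operatorname{rank}K=q<p$ needs proof. The segment from $K$ to $K_\star$ lies in the ball of radius $R$, so
$$D_{\widehat F}(K_\star,K)\ge D_\Phi(K_\star,K)-\tfrac\varepsilon2\|\Delta\|_F^2,\qquad\gamma_{\widehat F}(K)\le\gamma_\Phi(K)+\varepsilon .$$
Section B.2 proved $(\star)$ for $\Phi$ at every $K$ of rank $q$. With Lemma 1, this bounds the left side of (5) by
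$$\varepsilon\lambda_q\operatorname{Tr}(PK_\star)+\tfrac\varepsilon2\|\Delta\|_F^2 .$$
Lemma 2 applied to $f=\frac12\|\cdot\|_F^2$ gives $\lambda_q\operatorname{Tr}(PK_\star)\le\frac12\|\Delta\|_F^2$. This proves (5).

By Taylor's theorem, the left side of (5) is at least $\frac{\mu-\varepsilon}2\|\Delta\|_F^2-\|\nabla\widehat F(K_\star)\|_F\|\Delta\|_F$. Therefore
$$\|\Delta\|_F\le\frac4\mu\|\nabla\widehat F(K_\star)\|_F=O_P(p\,n^{-3/2}).$$

The function $\widehat L$ is analytic and coercive. Choose a compact sublevel set containing the support of $A_0$. Choose also a smooth compactly supported function equal to $\widehat L$ within distance one of that set. For small $\eta$, every step from the sublevel set has length less than one and does not increase this function. The iterates therefore remain in the sublevel set, and (F6) gives almost sure convergence to a second-order critical point.

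**Part (b).** At a critical point, write $\nabla\widehat F(K)=\nabla\Phi(K)-\nabla\Phi(K_\star)-E$. Then
$$\|E\|_F\le\|\nabla\widehat F(K_\star)\|_F+2R\varepsilon=o_P(1).$$
The function $B\mapsto\Phi(B)-\langle\nabla\Phi(K_\star)+E,B\rangle$ is $\mu$-strongly convex on the unit ball about $K_\star$. Once $2\|E\|_F<\mu$, it has a critical point $B$ with $\|B-K_\star\|_F\le2\|E\|_F/\mu$. For this $B$ we have $(\nabla\Phi(K)-\nabla\Phi(B))K=0$. Lemma 5 gives
$$K\preceq B_+\preceq K_\star+2\|B-K_\star\|I .\qquad∎$$

### B.5 Proof of Theorem 4

**Reduction to a quadratic.** Both examples are bounded and isotropic. Take $K_\star=\theta K_0$ with $\theta$ small. Expanding $\psi$ at zero gives, uniformly over bounded $K$,
$$F(\theta K)=\log2+\tfrac{\theta^2}4\big(Q(K-K_0)-Q(K_0)\big)+O(\theta^4).\tag{6}$$
Suppose that $\bar K$ is a strict local minimizer of $Q(\cdot-K_0)$ on $\mathcal K_q$. Minimize (6) over a small compact neighborhood of $\bar K$ in $\mathcal K_q$. The minimizers $K_\theta$ tend to $\bar K$ as $\theta\to0$. So for small $\theta$, every factor $A\in\mathbb R^{p\times q}$ of $\theta K_\theta$ is a local minimizer of $L$.

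**A criterion.** In both examples,
$$Q(H)=a_1\sum_bH_{bb}^2+a_2\sum_{b\ne b'}H_{bb'}^2+a_3(\operatorname{Tr}H)^2,\qquad a_1,a_2>0,\quad a_3\ge0,$$
and $\bar K=\operatorname{diag}(\nu I_q,0)$. Put $G=\frac12\nabla Q(\bar K-K_0)$. We claim that $\bar K$ is a strict local minimizer if
$$G=PGP\succeq-\sigma P\quad\text{for some }0\le\sigma<a_2\nu.\tag{7}$$
Let $\bar K+H\in\mathcal K_q$ with $H\neq0$ small. In block form, the rank constraint forces $H_{22}=H_{21}(\nu I+H_{11})^{-1}H_{12}$. The increase in the objective is therefore
$$2\langle G,H\rangle+Q(H)\ge2\Big(a_2-\frac\sigma\nu-o(1)\Big)\|H_{21}\|_F^2+\min(a_1,a_2)\|H_{11}\|_F^2>0 .$$

**Part (a).** For the cube $[-\sqrt3,\sqrt3]^{q+r}$, identity (4) gives $(a_1,a_2,a_3)=(24/5,6,0)$. Choose $h>0$ with $q/r<h^2<25/16$, and put $K_0=\operatorname{diag}(I_q,hI_r)$ and $\nu=1$. Then $G=-a_1hP$ and $a_1h<6$, so (7) holds. The objective at $\bar K$ is $a_1h^2r$. At $\operatorname{diag}(0,hI_r)\in\mathcal K_r$ it is $a_1q$, which is smaller. By (6), the strict inequality persists for small $\theta$.

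**Part (b).** Put $\omega=1/(3p)$. Let $x=0$ with probability $1-\omega$, and otherwise let $x$ be uniform on $\{\pm\omega^{-1/2}\}^p$. Boundedness gives the four moment and tail conditions of Olson et al., with constants depending on $p$, which they treat as fixed. Their fifth condition holds because $H\mapsto\mathbb E|z_H|$ is a norm, by (4).

Here $(a_1,a_2,a_3)=(4,\ 4+2/\omega,\ 1/\omega-1)$. Put $K_0=\operatorname{diag}(0,\dots,0,1)$ and $\nu=1/(q+4/a_3)$. Then
$$G=4(\bar K-K_0)+a_3(q\nu-1)I=-4\nu P-4K_0 .$$
Thus (7) holds with $\sigma=4+4\nu$ provided that $\nu>2\omega$. Since $a_3\ge5$, we have $\nu>1/(q+1)\ge1/p>2\omega$. Finally, $\langle\bar K,K_0\rangle=0$ and $K_\theta\to\bar K\ne0$. One small $\theta$ serves all of the finitely many $q$. ∎

## C Key Lemmas

**Lemma 1.** *Let $f$ be convex and $C^2$. Let $A\in\mathbb R^{p\times q}$ be a second-order critical point of $A\mapsto f(AA^\top)$, and put $K=AA^\top$. If $\operatorname{rank}K<q$ or $\operatorname{rank}K=p$, then $K$ minimizes $f$ over all positive semidefinite matrices. Otherwise, for every $K'\succeq0$,*
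$$f(K)-f(K')\le\lambda_q\gamma_f(K)\operatorname{Tr}(PK')-D_f(K',K).$$

*Proof.* Put $G=\nabla f(K)$. The hypotheses say that $GA=0$ and that
$$2\langle G,VV^\top\rangle+\nabla^2f(K)[AV^\top+VA^\top]\ge0\quad\text{for all }V .$$
Since $GK=0$, we have $f(K')-f(K)=\langle G,K'\rangle+D_f(K',K)$.

If $\operatorname{rank}K=p$, then $G=0$. If $\operatorname{rank}K<q$, take $V=wv^\top$ with $v$ a unit vector in $\ker A$ and $w$ arbitrary. This gives $G\succeq0$. In both cases $f(K')\ge f(K)$.

Otherwise choose a unit vector $v$ with $Av=\sqrt{\lambda_q}\,e_q$. For unit $w\in\ker K$, the choice $V=wv^\top$ gives $w^\top Gw\ge-\lambda_q\gamma_f(K)$. Hence $G=PGP\succeq-\lambda_q\gamma_f(K)P$, and the bound follows. ∎

**Lemma 2.** *Let $f$ be convex, $C^2$, and invariant under orthogonal conjugation. Then $(\star)$ holds for every $K\succeq0$ of rank $q<p$ and every $K'\in\mathcal K_q$.*

*Proof.* Invariance gives $\nabla f(OKO^\top)=O\nabla f(K)O^\top$. Consider any diagonal matrix $K=\operatorname{diag}(\lambda)$. Taking $O$ to be a sign change shows that $G=\nabla f(K)$ is diagonal, say $G=\operatorname{diag}(g)$. Differentiate along a rotation in the $(a,b)$ plane and pair the result with $e_ae_b^\top+e_be_a^\top$. This gives
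$$(\lambda_a-\lambda_b)\,\nabla^2f(K)[e_ae_b^\top+e_be_a^\top]=2(g_a-g_b).\tag{8}$$

Now work in an eigenbasis of the given $K$. By (8) and convexity, $g_1\ge\dots\ge g_q\ge g_{q+1}=\dots=g_p$. Any unit vector in $\ker K$ can serve as $e_{q+1}$, so (8) also gives $\lambda_q\gamma_f(K)=g_q-g_{q+1}$. The matrix $G+\lambda_q\gamma_f(K)P$ therefore has eigenvalues $g_1,\dots,g_q,g_q,\dots,g_q$.

Let $K''$ be the diagonal matrix of the eigenvalues of $K'$ in decreasing order. Only its first $q$ entries can be nonzero. By von Neumann's trace inequality for symmetric matrices,
$$\langle G,K'\rangle+\lambda_q\gamma_f(K)\operatorname{Tr}(PK')\le\langle G,K''\rangle .$$
Combine this with $f(K')=f(K'')\ge f(K)+\langle G,K''-K\rangle$. ∎

In Lemmas 3, 4, 6 and 7, $\mathcal D$ is isotropic and log-concave, and $K\succeq0$ has rank $q$ with $2\le q<p$. Coordinates refer to an eigenbasis of $K$. Define
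$$\Pi=I-e_1e_1^\top,\qquad\rho=\|K\Pi\|_F,\qquad m=\max(\lambda_1,\rho),\qquad\tau=\rho/m,$$
$$\Lambda=\Lambda(K)=\int_0^1\frac{d\theta}{1+\rho+m\theta}.$$
When $K$ is large and nearly of rank one, $\Lambda$ exceeds $1/(1+\|K\|_F)$ by an unbounded logarithmic factor. The next two lemmas must both capture this factor for it to cancel.

**Lemma 3.** $\gamma_\Phi(K)\le C\Lambda$.

*Proof.* Let $e,w$ be unit vectors and $H=ew^\top+we^\top$. By (3),
$$z_H^2\le CW\big(1+(e^\top x_i)^2+(w^\top x_i)^2\big),$$
where
$$W=\big(1+|e^\top x_j|+|e^\top x_k|+|w^\top x_j|+|w^\top x_k|\big)^4 .$$
Condition on $x_j,x_k$ and put $\alpha=Ku$. Apply (F1) to the projection of $x_i$ onto $\operatorname{span}(\alpha,e,w)$, and integrate out the directions orthogonal to $\alpha$. This gives
$$\mathbb E_{x_i}[\psi''(z_K)z_H^2]\le CW\int_{\mathbb R}\psi''(2\|\alpha\|\theta-2\alpha^\top\bar x)\,e^{-c|\theta|}\,d\theta\le\frac{CW}{1+\|\alpha\|}.$$
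The last step uses that $\psi''$ is both bounded and integrable. Now apply Lemma 6(a). ∎

**Lemma 4.** *If $K'\in\mathcal K_r$ and $q\ge r+2$, then*
$$D_\Phi(K',K)\ge c\,\kappa_q^{-9}\,\Lambda\,\lambda_q\sqrt{\frac{q-r-1}r}\,\operatorname{Tr}(PK').$$

*Proof.* Write $\kappa=\kappa_q$, $\alpha=Ku$ and $\beta=K'u$. Let $P'$ be the projector onto $\ker K'$.

*Step 1: averaging over the anchor $x_i$.* Let $\vartheta$ be the angle between $\alpha$ and $\beta$. Since $P'\beta=0$ and $P\alpha=0$, we have $\|P'\alpha\|\le\|\alpha\|\sin\vartheta$ and $\|P\beta\|\le\|\beta\|\sin\vartheta$. As $1-\cos\vartheta\ge\frac12\sin^2\vartheta$,
$$\|\alpha\|\|\beta\|-\alpha^\top\beta\ge\tfrac12\|P'\alpha\|\|P\beta\| .$$
This also holds trivially if either vector is zero.

For a number $\delta_1>0$ chosen below, let $\mathcal G$ be the event that $\alpha\neq0$ and
$$|\alpha^\top\bar x|\le\|\alpha\|/18,\qquad\|P'\alpha\|\ge\delta_1\|P'K\Pi\|_F,\qquad\|P\beta\|\ge\delta_1\|PK'\Pi\|_F .$$
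It depends only on $x_j,x_k$. In the notation of Lemma 7, $D_\Phi(K',K)=\mathbb E\,D_\psi(z_{K'},z_K)$, and the integrand is nonnegative. By (3) and that lemma,
$$D_\Phi(K',K)\ge c\,\delta_1^2\,\|P'K\Pi\|_F\,\|PK'\Pi\|_F\;\mathbb E\frac{\mathbf 1_{\mathcal G}}{1+\|\alpha\|}.\tag{9}$$

*Step 2: the event $\mathcal G$ occurs at every scale.* Put $Z(x)=x^\top K\Pi x-\operatorname{Tr}(K\Pi)$. It has mean zero and variance at most $\kappa\rho^2$, and
$$\alpha^\top\bar x=\lambda_1u_1\bar x_1+\tfrac12\big(Z(x_k)-Z(x_j)\big).$$
By (F1) and Chebyshev's inequality, the point $(e_1^\top x,Z(x))$ lies with probability at least $c$ in the rectangle
$$[-1/36,\,1/36]\times[-C\sqrt\kappa\rho,\,C\sqrt\kappa\rho].$$

Fix $\theta\in[\tau,1]$ and $\delta\in(0,1]$. Cut the rectangle into at most $C\sqrt\kappa/(\theta\delta)$ cells with sides at most $\theta$ and $\delta\rho$. The vectors $x_j,x_k$ are independent with the same law. By Cauchy–Schwarz, they fall in a common cell with probability at least
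$$\pi_0:=c\,\theta\delta/\sqrt\kappa .$$
When they do, $|u_1|\le\theta$ and $|\alpha^\top\bar x|\le\|\alpha\|/36+\delta\rho/2$.

We remove four events from the common-cell event. Lemma 6 bounds the probability of each, intersected with $\{|u_1|\le\theta\}$.

| Event removed | Probability at most | Choice of parameter |
|---|---|---|
| $\Vert\alpha\Vert\le18\delta\rho$ | $C\theta\delta^{3/2}$ | $\delta=c\kappa^{-1}$ |
| $\Vert P'Ku\Vert<\delta_1\Vert P'K\Pi\Vert_F$ | $C\theta\delta_1^{1/2}$ | $\delta_1=c\kappa^{-3}$ |
| $\Vert PK'u\Vert<\delta_1\Vert PK'\Pi\Vert_F$ | $C\theta\delta_1^{1/2}$ | the same $\delta_1$ |
| $\Vert K\Pi u\Vert>T\rho$ | $C\theta T^{-2}$ | $T=C\kappa^{3/4}$ |

Choose the constants in this order, independently of $\theta$, so that each probability is at most $\pi_0/8$. On what remains, $\mathcal G$ holds and $\|\alpha\|\le\lambda_1\theta+T\rho\le(1+T)m\theta$. Hence
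$$\Pr\big[\mathcal G,\ \|\alpha\|\le(1+T)m\theta\big]\ge c\,\kappa^{-3/2}\theta\qquad\text{for all }\theta\in[\tau,1].\tag{10}$$

*Step 3: summing over scales.* Let $U$ be uniform on $[0,1]$ and put $\zeta=(1+T)(\rho+mU)$. For every $h\ge0$,
$$\Pr[\mathcal G,\ \|\alpha\|\le h]\ge c\,\kappa^{-3/2}\Pr[\zeta\le h].$$
Indeed, the right side vanishes if $h<(1+T)\rho$. Otherwise use (10) with $\theta=\min\{1,h/((1+T)m)\}$. Integrating against $(1+h)^{-2}\,dh$ gives
$$\mathbb E\frac{\mathbf 1_{\mathcal G}}{1+\|\alpha\|}\ge c\,\kappa^{-3/2}\,\mathbb E\frac1{1+\zeta}\ge\frac{c\,\kappa^{-3/2}\Lambda}{1+T}.$$

*Step 4: counting dimensions.* Since $I-P'$ has rank at most $r$,
$$\|P'K\Pi\|_F^2\ge\lambda_q^2\sum_{a=2}^q\|P'e_a\|^2\ge\lambda_q^2(q-1-r).$$
Since $\Pi P=P$ and $PK'P\in\mathcal K_r$,
$$\|PK'\Pi\|_F\ge\|PK'P\|_F\ge\operatorname{Tr}(PK')/\sqrt r .$$
Substitute these bounds into (9). The total power of $1/\kappa$ is $6+\frac32+\frac34\le9$. ∎

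**Lemma 5.** *Let $\mathcal D=N(0,I)$. Let $B$ be symmetric with positive part $B_+$. If $K\succeq0$ and $(\nabla\Phi(K)-\nabla\Phi(B))K=0$, then $K\preceq B_+$.*

*Proof.* The Hessian of $\Phi$ is positive definite. So by (8), $\nabla\Phi(X)$ has the same eigenspaces as $X$ for every symmetric $X$. An eigenvector of $K$ with positive eigenvalue is thus an eigenvector of $\nabla\Phi(K)$, hence of $\nabla\Phi(B)$, hence of $B$. It follows that $K$ and $B$ are diagonal in a common orthonormal basis, say $K=\operatorname{diag}(\lambda)$ and $B=\operatorname{diag}(\beta)$. With $\phi(\lambda)=\Phi(\operatorname{diag}\lambda)$, the hypothesis becomes
$$\partial_a\phi(\lambda)=\partial_a\phi(\beta)\quad\text{whenever }\lambda_a>0.\tag{11}$$

The vectors $u\sim N(0,2I)$ and $v=2(x_i-\bar x)\sim N(0,6I)$ are independent, and $\phi(\lambda)=\mathbb E\psi(\sum_a\lambda_au_av_a)$. Gaussian integration by parts in $v_a$ gives, for every $\lambda\in\mathbb R^p$,
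$$\partial_a\phi(\lambda)=6\lambda_a\,\mathbb E\Big[u_a^2\,\psi''\Big(g\sqrt{6\textstyle\sum_b\lambda_b^2u_b^2}\Big)\Big],$$
where $g\sim N(0,1)$ is independent of $u$. So $\partial_a\phi(\lambda)$ has the sign of $\lambda_a$. When $\lambda_a>0$, it is nonincreasing in $|\lambda_b|$ for each $b\ne a$.

Put $\nu_a=\min\{\lambda_a,\max(\beta_a,0)\}$. Suppose that $\lambda_a>\nu_a$. Then $\lambda_a>0$, so (11) gives $\beta_a>0$, and hence $\nu_a=\beta_a$. Since $|\nu_b|\le|\beta_b|$ for all $b$,
$$\partial_a\phi(\nu)\ge\partial_a\phi(\beta)=\partial_a\phi(\lambda).$$
Therefore $\langle\nabla\phi(\lambda)-\nabla\phi(\nu),\lambda-\nu\rangle\le0$. Strict convexity forces $\lambda=\nu$. ∎

## D Technical Lemmas

**Lemma 6.** *Let $W$ be as in Lemma 3. For every matrix $H$ and all $\theta,\delta,T>0$:*

*(a) $\mathbb E[W/(1+\|Ku\|)]\le C\Lambda$.*

*(b) $\Pr[\|Ku\|\le\delta\rho]\le C\tau\delta^{3/2}$.*

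*(c) $\Pr[|u_1|\le\theta,\ \|Hu\|<\delta\|H\Pi\|_F]\le C\theta\delta^{1/2}$.*

*(d) $\Pr[|u_1|\le\theta,\ \|K\Pi u\|>T\rho]\le C\theta T^{-2}$.*

*Proof.* We first construct a random pair of distinct indices $(a,b)$ such that, for every vector $u$,
$$\|Ku\|\ge\tfrac12\,\mathbb E_{a,b}\big[m|u_a|+\rho|u_b|\big].\tag{12}$$

If $\lambda_1\ge\rho$, take $a=1$ and choose $b\ge2$ with probability $\lambda_b^2/\rho^2$. Then $\|Ku\|$ is at least $m|u_1|$, and also at least $\rho(\mathbb E_bu_b^2)^{1/2}\ge\rho\,\mathbb E_b|u_b|$.

If $\lambda_1<\rho$, all the numbers $\lambda_a^2/\|K\|_F^2$ are below $1/2$. Lay them out as arcs on a circle of length one. Let $a$ and $b$ index the arcs containing a uniform point and its antipode. They are distinct and have the same law, and $\|Ku\|=\|K\|_F(\mathbb E_au_a^2)^{1/2}\ge\rho\,\mathbb E_a|u_a|$. As $m=\rho$ here, (12) follows.

For fixed $a\ne b$, the variables $u_a/\sqrt2$ and $u_b/\sqrt2$ are orthonormal coordinates of the isotropic log-concave vector $(x_j,x_k)$. The weight $W$ involves at most four further coordinates and grows polynomially. So (12), Jensen's inequality and (F1) give, for every convex nonincreasing $h\ge0$,
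$$\mathbb E[W\,h(\|Ku\|)]\le C\int_0^\infty\!\!\int_0^\infty h\Big(\frac{m\theta_1+\rho\theta_2}2\Big)e^{-c(\theta_1+\theta_2)}\,d\theta_1d\theta_2.\tag{13}$$

(a) Take $h(\xi)=1/(1+\xi)$. On the region $\theta_1\ge\tau$, we have $1+m\theta_1\ge\frac12(1+\rho+m\theta_1)$. This region contributes at most
$$C\int_0^\infty\frac{e^{-c\theta_1}\,d\theta_1}{1+\rho+m\theta_1}\le C\Lambda .$$
On the region $\theta_1<\tau$, substitute $\theta_1=\tau\xi$ and use $1+\rho\zeta\ge(1+\rho)\min(1,\zeta)$. This region contributes at most
$$\frac{C\tau}{1+\rho}\int_0^1\!\!\int_0^\infty\Big(1+\frac1{\xi+\theta_2}\Big)e^{-c\theta_2}\,d\theta_2\,d\xi\le\frac{C\tau}{1+\rho}.$$
Finally, $\Lambda\ge\tau/(1+2\rho)$.

(b) Take $h(\xi)=\xi^{-3/2}$ in (13), use $W\ge1$, and integrate over $\theta_1$ first. This gives $\mathbb E\|Ku\|^{-3/2}\le Cm^{-1}\rho^{-1/2}$. Apply Markov's inequality.

(c) We may assume $H\Pi\ne0$. For each row $h_\ell^\top$ of $H$ with $\Pi h_\ell\ne0$, put
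$$\xi_\ell=\frac{h_\ell^\top u}{\|\Pi h_\ell\|},\qquad\pi_\ell=\frac{\|\Pi h_\ell\|^2}{\|H\Pi\|_F^2}.$$
By Jensen's inequality, $(\|Hu\|/\|H\Pi\|_F)^{-1/2}\le\sum_\ell\pi_\ell|\xi_\ell|^{-1/2}$. Each $\xi_\ell$ equals $w^\top u$ plus a multiple of $u_1$, for a unit vector $w\perp e_1$. Apply (F1) to the pair $(u_1,w^\top u)$. Since $\int|\xi+b|^{-1/2}e^{-c|\xi|}\,d\xi\le C$ uniformly in $b$, we obtain
$$\mathbb E\big[\mathbf 1\{|u_1|\le\theta\}\,|\xi_\ell|^{-1/2}\big]\le C\theta .$$
Apply Markov's inequality.

(d) By (F1), $\mathbb E[\mathbf 1\{|u_1|\le\theta\}u_b^2]\le C\theta$ for $b\ge2$. Sum with weights $\lambda_b^2$ and apply Markov's inequality. ∎

**Lemma 7.** *Let $D_\psi(z',z)=\psi(z')-\psi(z)-\psi'(z)(z'-z)$. Fix vectors $\alpha\ne0$, $\beta$ and $\bar x$ with $|\alpha^\top\bar x|\le\|\alpha\|/18$. Then, for $x\sim\mathcal D$,*
$$\mathbb E\,D_\psi\big(2\beta^\top(x-\bar x),\,2\alpha^\top(x-\bar x)\big)\ge c\,\frac{\|\alpha\|\|\beta\|-\alpha^\top\beta}{1+\|\alpha\|}.$$

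*Proof.* Project $x$ onto a two-dimensional subspace containing $\alpha$ and $\beta$. By (F1), the projected density is at least $c$ on the disc of radius $1/18$ about $x_0=(\alpha^\top\bar x)\alpha/\|\alpha\|^2$. Let $\xi$ be uniform on the centered disc of radius $1/9$ in this plane. Since $D_\psi\ge0$, the left side is at least $c\,J(2\beta^\top(x_0-\bar x))$, where
$$J(b)=\mathbb E\,D_\psi(\beta^\top\xi+b,\ \alpha^\top\xi).$$
The function $J$ is convex. It is even, because $\xi$ is symmetric and $D_\psi(-z',-z)=D_\psi(z',z)$. Hence $J(b)\ge J(0)$.

Put $\varphi(\theta)=\mathbb E\psi(\theta\xi_1)$, where $\xi_1$ is one coordinate of $\xi$ in the plane. By rotation invariance, and then by convexity of $\varphi$,
$$J(0)=\varphi(\|\beta\|)-\varphi(\|\alpha\|)-\varphi'(\|\alpha\|)\Big(\frac{\alpha^\top\beta}{\|\alpha\|}-\|\alpha\|\Big)\ge\varphi'(\|\alpha\|)\Big(\|\beta\|-\frac{\alpha^\top\beta}{\|\alpha\|}\Big).$$
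Finally, $\varphi'(\theta)=\frac12\mathbb E[\xi_1\tanh(\theta\xi_1/2)]\ge c\,\theta/(1+\theta)$ for $\theta\ge0$. ∎

**Lemma 8.** *Under the common hypotheses of Theorem 3, there are constants $R\ge\|K_\star\|_F+1$ and $\mu>0$, independent of $n$, with the following properties.*

*(i) $\nabla^2\Phi(K)[H]\ge\mu\|H\|_F^2$ whenever $\|K\|_F\le R$.*

*(ii) With probability tending to one, $\widehat L$ is coercive and all its critical points satisfy $\|AA^\top\|_F\le R$.*

*(iii) $\varepsilon:=\sup_{\|K\|_F\le R,\ \|H\|_F\le1}|\nabla^2\widehat F(K)[H]-\nabla^2\Phi(K)[H]|=o_P(1)$.*

*(iv) $\|\nabla\widehat F(K_\star)\|_F=O_P(p\,n^{-3/2})$.*

*Proof.* For $\|H\|_F=1$, identity (4) and (F3) give $8\le\mathbb Ez_H^2\le10\kappa_p$ and $\mathbb Ez_H^4\le C(\mathbb Ez_H^2)^2$. By the Paley–Zygmund and Chebyshev inequalities, for every symmetric $K$,
$$\Pr\big[|z_H|\ge1,\ |z_K|\le C\sqrt{\kappa_p}\,\|K\|_F\big]\ge c.\tag{14}$$
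This proves (i) for any fixed $R$. Fact (F3) also gives
$$\mathbb E\|M_t\|_F^2\le Cp^2,\qquad\mathbb E\max_t\|M_t\|_F^2\le Cp^2\log^4n .$$

Write $\widehat{\mathbb E}=(s|\overline S|)^{-1}\sum_{t\in S}$. Following Hoeffding (1963), $\widehat{\mathbb E}$ is an average, over permutations of the individuals, of means over $\lfloor n/3\rfloor$ disjoint triplets with weights $s^{-1}\mathbf 1\{t\in S\}$. The terms of each such mean are i.i.d. By Jensen's inequality, bounds on expected suprema for i.i.d. samples apply to $\widehat{\mathbb E}$.

Let $f(z,z',y)$ be $\ell$-Lipschitz in $(z,z')$, with $f(0,0,y)=0$. Symmetrization and (F4) give
$$\mathbb E\sup_{\|K\|_F\le R,\ \|H\|_F\le1}\big|(\widehat{\mathbb E}-\mathbb E)f(z_K,z_H,y_t)\big|\le\frac{C\ell(R+1)p}{s\sqrt n}\to0.\tag{15}$$
Since $p^2\log^5n=o(n)$, fact (F5) gives
$$\mathbb E\sup_{\|H\|_F\le1}\big|(\widehat{\mathbb E}-\mathbb E)z_H^2\big|\to0.\tag{16}$$

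(ii) By (1) and (14) with $K=K_\star$, there is a constant $c_\star>0$ such that $\mathbb E(-y_tz_H)_+\ge2c_\star$ whenever $\|H\|_F=1$. By (15) and the law of large numbers for $|S|$, with probability tending to one,
$$\widehat{\mathbb E}(-y_tz_K)_+\ge c_\star\|K\|_F\ \text{ for all }K,\qquad\widehat{\mathbb E}1\le2 .$$
Then $\widehat F(K)\ge c_\star\|K\|_F$, which gives coercivity. We have $w/(1+e^{-w})\ge w_+-1$ for all real $w$. Taking $w=-y_tz_K$ at a critical point gives
$$0=\langle\nabla\widehat F(K),K\rangle\ge c_\star\|K\|_F-2 .$$
So it suffices to take $R\ge2/c_\star$.

(iii) Fix $T$ and split $z_H^2=\min(z_H^2,T^2)+(z_H^2-T^2)_+$. The function $\psi''(z)\min(z'^2,T^2)$ is Lipschitz, so the first part contributes $o_P(1)$ by (15). The second part contributes at most
$$\tfrac14\sup_H(\widehat{\mathbb E}+\mathbb E)(z_H^2-T^2)_+ .$$
By (16), and (15) applied to $\min(z'^2,T^2)$, this is at most
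$$\tfrac12\sup_H\mathbb E(z_H^2-T^2)_++o_P(1)\le C\kappa_p^2T^{-2}+o_P(1).$$
Since $T$ is arbitrary, $\varepsilon=o_P(1)$.

(iv) We have $\nabla\widehat F(K_\star)=\widehat{\mathbb E}[(\psi'(z_{K_\star})-y_t/2)M_t]$. Given the features and $S$, the summands are independent and centered. Hence
$$\mathbb E\|\nabla\widehat F(K_\star)\|_F^2\le\frac{\mathbb E\|M_t\|_F^2}{4s|\overline S|}\le\frac{Cp^2}{sn^3}.\qquad∎$$
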